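# The Burn-in Cost of Multiple-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-policy evaluation, the values of $K$ known policies must be estimated to accuracy $\epsilon=\eta H$ in an unknown MDP with $S$ states, $A$ actions and horizon $H$. The guarantee of the CAESAR algorithm (Chen, Pacchiano and Paschalidis, 2025) replaces the factor $K$ of Monte Carlo by an overlap coefficient $C$, up to lower-order terms. We determine how large these terms must be. When $A\le C$ and $H\gtrsim\log^2(KS)$, the minimax number of episodes is, up to logarithms,

$$\frac{\min\{K,\ H^2C,\ H\sqrt{CSA}\}}{\eta^2}+\min\Big\{\frac K{\eta^2},\ \frac{\sqrt{KHSA}}{\eta},\ \frac{HSA}{\eta}\Big\}.$$

For deterministic policies and arbitrary $A$, we find the rate up to a further factor $H^2$. It contains a new term of order $(K^2SC)^{1/3}\eta^{-4/3}$. Two consequences follow. Evaluating each policy separately can be optimal even with two actions and constant overlap. Also, the factor $H^4$ in the CAESAR bound can be lowered to $H^3$, but not to the conjectured $H^2$.

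## 1 Introduction

Policy evaluation asks for the expected total reward of a given policy. With several candidates, one can evaluate each by Monte Carlo, at a cost linear in their number. Dann et al. (2023) showed that policies which visit the same states can share samples.

Chen et al. (2025) measure this similarity by coefficients $C_h$, which describe how well a mixture of the targets covers all of them at step $h$. Their stated sample complexity is $\tilde O(H^4\sum_hC_h/\epsilon^2)$. They ask for a lower bound, and conjecture that $H^4$ can be replaced by $H^2$.

Their bound omits the first phase of CAESAR, which estimates every target's visitation distribution to within a constant factor, down to probabilities of order $\epsilon/(SA)$. This takes about $KSA/\epsilon$ episodes. Such a burn-in is negligible as $\epsilon\to0$. With many policies and many states, however, it decides whether sharing samples is worthwhile at all.

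We show that part of this cost is unavoidable, and identify that part. Consider a region of the MDP that is reached with probability $p$. A learner has two options:

1. It can let each target sample the region by itself, which takes about $Kp/\eta^2$ episodes.
2. It can observe most state-action pairs of the region, so that trajectories can be stitched together. This takes about $HSA/p$ episodes.

We construct MDPs in which nothing is substantially better than these two options. The worst $p$ then gives $\sqrt{KHSA}/\eta$. Bounded overlap lets the targets spread over about $C/p$ actions in such a region. When $A$ is large, this produces the exponent $4/3$.

Our contributions are as follows.

- We prove a lower bound on the burn-in as a function of $K,S,A,H,C$ and $\epsilon$. It holds for adaptive algorithms, deterministic targets and known rewards.
- We give an algorithm that matches it up to logarithms when $A\le C$. For deterministic targets and any $A$, the gap is at most a further factor $H^2$.
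- We determine the horizon dependence of the leading term, which disproves the $H^2$ conjecture.

## 2 Related Work

The closest works are Dann et al. (2023) and Chen et al. (2025), whose guarantees are upper bounds in terms of overlap. Dragazis et al. (2026) extend the second approach to linear bandits. Russo and Pacchiano (2025) prove an instance-dependent lower bound for discounted MDPs. It concerns a fixed MDP as the failure probability tends to zero, so it does not address the burn-in.

It is known that coverage alone does not make large MDPs easy. Following Jia et al. (2023), Krishnamurthy et al. (2025) construct $2^H$ policies with coverability $2$ for which learning to constant accuracy takes $2^{\Omega(H)}$ samples. Jia et al. (2024) prove an exponential lower bound for offline evaluation under bounded concentrability. These results show that some burn-in is to be expected. They do not determine how it depends jointly on the number of policies, the size of the MDP and the accuracy.

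We borrow several techniques. The lower bound uses the routing network of Beneš (1964) and the standard random construction of expanders. Counting completed paths is familiar from the analysis of iterated ciphers (Chen and Steinberger, 2014). The algorithm uses coarse estimation (Chen et al., 2025), trajectory synthesis (Wang et al., 2020; Dann et al., 2023) and a plug-in estimator (Yin and Wang, 2020). Its separate treatment of poorly covered trajectories is in the spirit of the SWITCH estimator (Wang et al., 2017).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\gtrsim$, $O$ and $\Omega$ hide absolute constants. A tilde also hides logarithmic factors, but never additive terms.

**Reinforcement learning framework.** An MDP has $S$ states, $A$ actions, horizon $H$, step-dependent transitions and deterministic rewards in $[0,1]$. The learner interacts in episodes and may choose each action using its entire history.

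The targets $\pi^1,\dots,\pi^K$ are known Markov policies with values $V^1,\dots,V^K$. Let $\mathcal X_h$ be the set of triples $x=(h,s,a)$ at step $h$, and let $\mathcal X=\bigcup_h\mathcal X_h$. The probability that $\pi^k$ visits $x$ is $d_k(x)$. A mixture $\nu$ draws one target per episode, and its visitation function is $d_\nu=\sum_k\nu_kd_k$.

**Multiple-policy evaluation problem setup.** As in equation (4) of Chen et al. (2025), let

$$C_h=\min_{\nu}\max_{k\in[K]}\sum_{x\in\mathcal X_h}\frac{d_k(x)^2}{d_\nu(x)},$$

with $0/0=0$. The minimizing mixture may depend on $h$. We denote its visitation distribution on $\mathcal X_h$ by $\mu_h^*$. An instance has *overlap at most $C$* if $\sum_hC_h\le HC$. Since $1\le C_h\le SA$, we assume $1\le C\le SA$.

Let $\eta=\epsilon/H\le 1$. Define $n^*$ as the least $n$ with the following property. For every set of $K$ targets, some algorithm uses at most $n$ episodes and, on every MDP with overlap at most $C$, estimates all $K$ values within $\epsilon$ with probability at least $9/10$. Define $n^*_{\rm det}\le n^*$ in the same way for deterministic targets.

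Our bounds use a leading term and a burn-in term:

$$L(a)=\frac{\min\{K,H^2C,H\sqrt{CSa}\}}{\eta^2},\qquad B(Q)=\max_{p\in[\eta,1]}\min\Big\{\frac{Kp}{\eta^2},\frac{HSA}p,\frac Q{p^2}\Big\}.$$

We have $B(Q)\ge y$ exactly when $\max\{\eta,y\eta^2/K\}\le\min\{1,HSA/y,\sqrt{Q/y}\}$. Hence

$$B(Q)=\min\Big\{\frac K{\eta^2},\ \frac{\sqrt{KHSA}}\eta,\ \frac{HSA}\eta,\ \frac{(K^2Q)^{1/3}}{\eta^{4/3}},\ \frac Q{\eta^2}\Big\}.\tag{1}$$

## 4 Main Results and Constructions

We first build the hard instances and then the algorithm. Section 4.5 combines them. All proofs are in Appendix A.

### 4.1 A family of MDPs with small overlap

Both lower bounds place several gadgets along a corridor, so that an episode can examine only one of them.

A *gadget* has $R$ levels, $Z$ states per level and actions $0,\dots,b-1$, where $2\le b\le A$. At each level before the last, each action applies a permutation to the states. At the last level, each state-action pair leads to one of two absorbing states, *win* and *lose*. Any action whose effect is not specified acts as action $0$. The reward is $1$ in *win* at steps $h>H/2$, and $0$ otherwise.

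The first $T(R+1)\le H/2$ steps form $T$ *slots* of length $R+1$, each with its own gadget. An episode starts in the corridor with probability $p$, and otherwise in *lose*. At the first step of a slot, action $1$ leads from the corridor to a uniformly random state at level 1 of that slot's gadget. In all other cases an agent in the corridor stays there.

The corridor has two states, *marked* and *unmarked*. The slots are grouped into blocks of $t$ consecutive slots, where $t$ divides $T$. At the first step of the $j$-th slot of a block, the corridor state is marked independently with probability $1/(t-j+1)$. At other steps it is unmarked. Thus the first marked slot is uniform in each block.

There are two kinds of targets, both deterministic. Both play action $0$ unless stated otherwise.

- A *hard policy* belongs to a block. It enters at the first marked slot of that block and then follows a rule specified below.
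- For each slot $i$ and action $a<b$, a *helper* enters gadget $i$ and plays $a$ at every level.

The MDP has $Z+4$ states. A policy's value is $\lceil H/2\rceil$ times its winning probability. An $\epsilon$-accurate value therefore gives the winning probability within $2\eta$.

**Lemma 4.1.** Suppose that each hard policy, conditionally on entering a gadget, visits each state of each level with probability at most $\lambda/Z$. Then, for all $h$,

$$C_h\le12+2bp\max\{1,\lambda/t^2\}.$$

### 4.2 Lower bound on the burn-in

We now make each value an average of parities of hidden signs. Every sign can be used by many policies, which keeps the overlap small. However, a parity remains unknown until all of its signs have been observed.

Take $t=1$ and $m$ hard policies per slot. Let

$$W=2^w,\qquad J=\lceil2\log_2(mW)\rceil+2,\qquad R=2wJ+2.$$

The gadget states are pairs $(u,\sigma)\in\{0,1\}^w\times\{\pm1\}$. At the first level, action $1$ flips $\sigma$ and action $0$ does nothing. At the last level, the agent wins exactly when $\sigma=+1$. In between are $J$ rounds, and round $j$ has two parts.

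- It begins with $2w-1$ *routing levels*. At the $i$-th, action $1$ flips coordinate $\min\{i,2w-i\}$ of $u$, and action $0$ does nothing.
- It ends with one *sign level*. There, action $a$ multiplies $\sigma$ by a hidden sign $\xi_j(u,a)$. We call $(u,a)$ a *cell*.

Each gadget has its own hidden signs.

A *route table* assigns a cell $c_j(k,v)$ to each $j\in[J]$, $k\in[m]$ and $v\in\{0,1\}^w$. For fixed $j$ and $k$, the first component of $c_j(k,v)$ must be a bijective function of $v$. We call $(c_j(k,v))_{j\in[J]}$ the *route* $(k,v)$. The $W$ routes of one policy are disjoint.

By the theorem of Beneš (1964), every permutation of $\{0,1\}^w$ is a composition of $2w-1$ permutations, the $i$-th of which changes only coordinate $\min\{i,2w-i\}$. So there is a deterministic Markov policy, independent of the signs, that sets $\sigma=+1$ and then follows route $(k,v)$ whenever it enters at $u=v$. This is hard policy $k$ of the slot. Its winning probability is

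$$\frac p2(1+\bar\chi_k),\qquad\text{where}\quad\bar\chi_k=\frac1W\sum_v\chi_{k,v},\quad\chi_{k,v}=\prod_{j=1}^J\xi_j(c_j(k,v)).\tag{2}$$

The table can be chosen so that stitching episodes together gains at most a factor of two.

**Lemma 4.2.** There is a route table with the following property. For every integer $1\le q\le Wb/8$ and all sets $E_1,\dots,E_J$ of at most $q$ cells each, fewer than $2q$ routes satisfy $c_j(k,v)\in E_j$ for all $j$.

**Proposition 4.3.** Let $p\in[40\eta,1]$ and $\gamma=20\eta/p$, and suppose $W\gamma^2\ge320$. With this table, the construction has $T(m+b)$ targets and satisfies $C_h\le12+4bp$ for all $h$ and all signs. Any algorithm that succeeds with probability at least $9/10$ for every choice of signs needs

$$n\ge\frac T{320\,p}\min\Big\{\frac m{\gamma^2},\ Wb\Big\}$$

episodes.

### 4.3 Lower bound on the leading term

The second construction uses the factor $1/t^2$ in Lemma 4.1. A hard policy that spreads over many slots is cheaply covered at each step by that step's helpers. A single episode can still serve only one slot.

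Let $\Lambda=\log_2^2(KS)$. For a sufficiently large absolute constant $c_0$, our general lower bounds assume

$$A\ge2,\qquad K,S,C\ge c_0,\qquad H\ge c_0\Lambda,\qquad\eta\le1/c_0.\tag{3}$$

**Proposition 4.4.** Under (3), $n^*_{\rm det}\gtrsim L(\min\{A,C\})/\Lambda$.

### 4.4 A matching algorithm

We prepend a step with one state and one action, so that the initial distribution becomes an ordinary transition. This affects only constants, and we still denote the horizon by $H$. The rewards need not be known.

Let $\ell=\lceil c\log(2KHSA/(\eta\delta))\rceil$ for a large constant $c$, where $\delta$ is the allowed failure probability. "With high probability" means except with probability $\mathrm{poly}(K,H,S,A,\ell)\,e^{-\Omega(\ell)}$.

The algorithm takes $p\in[\eta,1]$ and an integer $n$ such that:

- **(a)** $n\ge16HSA/p$, or the targets are deterministic and $n\ge2^{15}H^3SC/p^2$;
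- **(b)** $p=\eta$, or $n\ge Kp/\eta^2$;
- **(c)** $n\ge\min\{128H^2C,\ 2H\sqrt{CSA}\}/\eta^2$.

It maintains nondecreasing integer *quotas* $N(x)$, initially zero. Put $\kappa(x)=1/(N(x)+1)$.

Along a trajectory of $\pi^k$, toss an independent coin at each visited $x$ that says "kill" with probability $\kappa(x)$. The *killed trajectory* stops at the first kill, before the transition is drawn. Let $p_k$ be the probability that some coin says "kill". Let $u_k(x)\le d_k(x)$ be the probability of reaching $x$ with no earlier kill. Then

$$\max_h\sum_{\mathcal X_h}d_k\kappa\ \le\ p_k=\sum_{\mathcal X}u_k\kappa\ \le\ \sum_{\mathcal X}d_k\kappa.\tag{4}$$

We use three subroutines.

- **Cover$(\nu)$** records the mixture $\nu$, runs it $\ell n$ times and computes the visit frequencies $\hat d_\nu$. It then sets $N\leftarrow\max\{N,\lfloor2n\hat d_\nu\rfloor\}$.
- **Collect** runs every recorded mixture $64\ell n$ times. It returns the first $8\ell N(x)$ transitions observed at each $x$.
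- **Replay$(q)$** calls Collect once. For each $k$, it simulates $\lceil\ell/q\rceil$ killed trajectories, using each stored transition at most once for that $k$. It *aborts* for $k$ as soon as $2\ell$ trajectories have been killed.

**Lemma 4.5.** With high probability, the following hold.

1. At all times after Cover$(\nu)$, we have $d_\nu\kappa\le1/n$.
2. Collect obtains all requested transitions, and Replay never runs out of them.
3. Replay$(q)$ aborts if $p_k>4q$, and does not abort if $p_k\le q$.

The quotas are built by *halving*. We are given a threshold $\theta$ and a set $I$ of items. Each item has an associated target and a nonnegative score that is nonincreasing in $N$. Each round calls Cover on the mixture that picks a remaining item uniformly, tests the remaining items, and deletes those accepted.

**Lemma 4.6.** Suppose the test accepts all scores at most $\theta$ and rejects all scores above $4\theta$. Suppose also that each call to Cover leaves the remaining items with average score at most $\theta/2$. Then halving ends within $1+\log_2|I|$ rounds, with all scores at most $4\theta$.

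> **Algorithm 1.**
>
> **Phase I.** For $P=1,\frac12,\frac14,\dots$, while $P>p$, apply halving to the targets, with scores $p_k$ and $\theta=P/8$. Accept $k$ if Replay$(\theta)$ does not abort.
>
> **Phase II.** Increase the quotas to reduce $\sum_{\mathcal X}u_k^2\kappa$, as specified in Appendix A.7.
>
> **Phase III.** Call Collect and form an empirical model. At $x$, it kills with probability $\kappa(x)$, and it uses each of the first $N(x)$ stored transitions with probability $\kappa(x)$. Compute each target's expected return in this model, counting killed trajectories as zero. Take the median over $\ell$ repetitions.
>
> If $p>\eta$, also run each target $\lceil\ell p/\eta^2\rceil$ times in the true MDP, tossing the coins without stopping. Add the sample mean of $(\text{return})\cdot\mathbf 1\{\text{some coin says "kill"}\}$ to its estimate.

**Lemma 4.7.** With high probability, Phase I takes $O(\ell^2)$ rounds and ends with $p_k\le p$ for all $k$.

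**Lemma 4.8.** With high probability, Phase II takes $O(\ell^2)$ rounds and ends with $\sum_{\mathcal X}u_k^2\kappa\le28\eta^2$ for all $k$.

**Lemma 4.9.** With high probability, every estimate of Phase III has error at most $12\eta H$.

### 4.5 Main results

**Theorem 4.10 (Lower bound).** Under (3),

$$n^*\ge n^*_{\rm det}\gtrsim\frac{L(\min\{A,C\})+B(HSC)}{\log^2(KS)}.$$

**Theorem 4.11 (Upper bound).** For all values of the parameters,

$$n^*=\tilde O\big(L(A)+B(\infty)\big),\qquad n^*_{\rm det}=\tilde O\big(L(A)+B(H^3SC)\big).$$

Success probability $1-\delta$ costs a further factor polylogarithmic in $1/\delta$.

**Corollary 4.12.** Assume (3). If $A\le C$, then both $n^*$ and $n^*_{\rm det}$ are

$$\tilde\Theta\left(\frac{\min\{K,H^2C,H\sqrt{CSA}\}}{\eta^2}+\min\Big\{\frac K{\eta^2},\frac{\sqrt{KHSA}}\eta,\frac{HSA}\eta\Big\}\right).$$

For every $A$, the quantity $n^*_{\rm det}$ equals $\min\{K,HC\}/\eta^2+B(HSC)$ up to a factor $\tilde O(H^2)$.

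**Corollary 4.13.** Let $K\ge3$, $\eta\le1/40$ and $H\ge c_0\log^2(K/\eta)$. There are $K$ deterministic targets and a family of MDPs with two actions, $O(K/\eta^2)$ states and $\max_hC_h\le20$, on which every algorithm needs $\Omega(KH^2/\epsilon^2)$ episodes.

## 5 Discussions

### 5.1 Comparison with existing results

Apart from horizon factors, the burn-in $KSA/\epsilon$ of CAESAR can be reduced to $\min\{\sqrt{KSA},SA\}/\epsilon$. For $A\le C$, the only further improvement is to switch to Monte Carlo when that is cheaper. Corollary 4.13 also rules out every guarantee of the form

$$\mathrm{poly}(H,A,C)\cdot\tilde O\big(\epsilon^{-2}+K\epsilon^{-1}\big).$$

The exponent $4/3$ can govern the entire cost. Take $K=S=A=\lceil1/\eta\rceil$, $C=c_0$ and $H=\lceil c_0\Lambda\rceil$. Up to logarithms, the leading term of CAESAR is $\epsilon^{-2}$, its first phase costs $\epsilon^{-4}$, and Monte Carlo costs $\epsilon^{-3}$. Corollary 4.12 gives $n^*_{\rm det}=\tilde\Theta(\epsilon^{-7/3})$.

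### 5.2 The horizon conjecture

With $HC=\sum_hC_h$, the leading term of Theorem 4.11 is at most $\tilde O(H^3\sum_hC_h/\epsilon^2)$.

Conversely, take $A=2$, $C=c_0$ and $K=S=H^2$. Proposition 4.4 gives $\tilde\Omega(H^4/\epsilon^2)$, while the conjectured bound is $\tilde O(H^2\sum_hC_h/\epsilon^2)=\tilde O(H^3/\epsilon^2)$. The lower bound holds for all small $\epsilon$, so lower-order terms cannot absorb the difference. The correct exponent is therefore $3$. The example uses the fact that $C_h$ is optimized separately at each step.

## 6 Conclusion and Future Work

We have determined the minimax cost of multiple-policy evaluation, including its burn-in, when $A\le C$ and (3) holds. Three gaps remain. For $A>C$, our bounds for deterministic targets differ by up to $H^2$. For stochastic targets, the terms of (1) that involve $Q$ are proved only as lower bounds. Finally, the lower bounds need $H\gtrsim\log^2(KS)$. Some restriction on $H$ is necessary, since importance sampling from the uniform policy costs only $\tilde O(A^H/\eta^2)$.

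## A Proofs of the results in Section 4

Hard instances may be padded with duplicate targets, duplicate actions and unreachable states. We use the following bound for $0\le\gamma\le1/2$:

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1\pm\gamma}2)\big)=-\tfrac12\log(1-\gamma^2)\le\gamma^2.\tag{5}$$

### A.1 Proof of Lemma 4.1

Fix a step. Outside the gadgets, the targets use at most six state-action pairs. For each pair, give weight $1/12$ to a target that visits it with the largest probability. These pairs then contribute at most $12$ to every $\sum d_k^2/d_\nu$.

At most one gadget is active at this step. Give weight $1/(2b)$ to each of its helpers. If none is active, assign the remaining weight arbitrarily. Since actions are permutations, each helper's state is uniform in the gadget. Hence $d_\nu\ge p/(2bZ)$ on all gadget pairs with action less than $b$.

On these pairs, a helper contributes at most $p\cdot(p/Z)\cdot2bZ/p=2bp$. A hard policy enters with probability at most $p/t$, so it contributes at most $(p/t)^2(\lambda/Z)\cdot2bZ/p=2bp\lambda/t^2$. ∎

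### A.2 Proof of Lemma 4.2

Choose all bijections and all actions in the table independently and uniformly. Put $M=Wb$. Fix $2q$ routes, one round and a set $E$ of $q$ cells. Let $y_u$ be the fraction of actions $a$ with $(u,a)\in E$. The mean of the $y_u$ is $q/M$.

Consider $i$ routes of one policy. The probability that their cells in this round all lie in $E$ is the average of $\prod_{u\in U}y_u$ over sets $U$ of size $i$. By Maclaurin's inequality, this is at most $(q/M)^i$. Different policies are independent. So the probability that the cells of our $2q$ routes lie in *some* set of $q$ cells is at most

$$\binom Mq\Big(\frac qM\Big)^{2q}\le\Big(\frac{eq}M\Big)^q\le2^{-q}.$$

The rounds are independent. A union bound shows that the table fails with probability at most

$$\sum_{q\ge1}(mW)^{2q}2^{-qJ}\le\sum_{q\ge1}4^{-q}<1.\qquad∎$$

### A.3 Proof of Proposition 4.3

Under a hard policy, $u$ is uniform at every level. Lemma 4.1 with $\lambda=2$ gives the overlap bound.

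Let $\mathbb P_0$ make all signs independent and uniform. The expected total number of gadget entries is at most $np$. Fix a gadget with at most $np/T$ expected entries under $\mathbb P_0$, and put $q=\lceil20np/T\rceil$. We may assume $n\ge1$. We claim that

$$q\ge\min\{Wb/8,\ 0.4\,m/\gamma^2\}.\tag{6}$$

Suppose $q\le Wb/8$. Interrupt the algorithm just before its $(q+1)$-th entry into this gadget. By Markov's inequality, an interruption has $\mathbb P_0$-probability at most $1/20$.

For $k\in[m]$, define $\mathbb P_k$ by giving the signs of this gadget the density $\prod_v(1+\gamma\chi_{k,v})$ with respect to $\mathbb P_0$. The routes of policy $k$ are disjoint, so their sign vectors are independent. On each such route, every proper subset of the signs is uniform, and the product of all the signs has mean $\gamma$.

A newly observed sign therefore has the same conditional law under $\mathbb P_0$ and $\mathbb P_k$, unless it is the last unobserved sign of a route of $k$. In that case its conditional mean is $0$ under $\mathbb P_0$ and $\pm\gamma$ under $\mathbb P_k$. All other observations have identical conditional laws.

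Let $F_k$ count the fully observed routes of $k$. By the chain rule and (5), the laws of the possibly interrupted transcript satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\gamma^2\,\mathbb E_0F_k.$$

Each entry reveals at most one cell per round, so Lemma 4.2 gives $\sum_kF_k<2q$. Fix $k$ for which the divergence is at most $2q\gamma^2/m$.

Let $\mathcal E$ be the event that there is no interruption and the estimated winning probability of this policy is below $\frac p2(1+\gamma/2)$. The mean of $\bar\chi_k$ is $0$ under $\mathbb P_0$ and $\gamma$ under $\mathbb P_k$. Its variance is at most $1/W$ under both. By Chebyshev's inequality, it is within $\gamma/4$ of its mean with probability at least $19/20$. In that case, by (2), the winning probability is on the corresponding side of the threshold, at distance at least $p\gamma/8>2\eta$.

It follows that $\mathbb P_0(\mathcal E)\ge0.8$ and $\mathbb P_k(\mathcal E)\le0.15$. Pinsker's inequality gives $2q\gamma^2/m\ge2(0.65)^2>0.8$, which proves (6).

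Since $\gamma\le1/2$ and $W\ge1280$, the right side of (6) exceeds $1$. Thus $q\ge2$, and so $q\le40np/T$. The proposition follows. ∎

### A.4 Proof of Proposition 4.4

Let $\bar C,\bar A,\bar S,\bar T$ be the largest powers of two not exceeding $C/4$, $\min\{A,\bar C\}$, $S-4$ and $H/(2\log_2S+4)$, respectively. Let $D$ be the largest power of two not exceeding

$$\min\Big\{K/2,\ \bar T^2\bar C,\ \bar T\sqrt{\bar C\bar S\bar A},\ \bar T\bar S\bar A\Big\}.$$

Since $C\le SA$, we have $\bar S\bar A\gtrsim\bar C$. Hence $D/\eta^2\gtrsim L(\min\{A,C\})/\Lambda$. Also $D\ge2$. Choose the parameters as follows.

- If $D\le\bar T\bar C$, take $t=1$, $T=\min\{\bar T,D/2\}$ and $Y=D/T$.
- Otherwise, take $T=\bar T$, $t=D/(\bar T\bar C)$ and $Y=\bar Ct^2$.

In both cases $t$ divides $T$, $YT/t=D$ and $2\le Y\le\min\{\bar S\bar A,\bar Ct^2\}$. Put $p=1$, $b=\min\{\bar A,Y\}$ and $Z=Y/b=2^w\le\bar S$.

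The gadget has states $\{0,1\}^w$ and $w+1$ levels. At level $j\le w$, action $1$ flips coordinate $j$ and action $0$ does nothing. At the last level, each of the $Y$ state-action pairs wins with probability $1/2$. For each block and each of these pairs, one hard policy steers to that pair.

There are $D$ hard policies and $Tb\le D$ helpers, so at most $K$ targets. Lemma 4.1 with $\lambda=Z$ gives $C_h\le12+2\bar C\le C$, whatever the winning probabilities.

Distinct hard policies use disjoint sets of last-level triples, and an episode visits at most one such triple. (Duplicates of action $0$ count as action $0$.) So the triples of some hard policy receive at most $n/D$ expected visits.

Raise the winning probabilities of those triples to $1/2+5\eta$. By (5), the two transcript laws have divergence at most $100\eta^2n/D$. A successful algorithm distinguishes them with error at most $1/10$ on each side. Pinsker's inequality gives $n\ge D/(100\eta^2)$. ∎

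### A.5 Proofs of Lemmas 4.5 and 4.6

By Bernstein's inequality, the mean $\hat y$ of at least $\ell/\tau$ i.i.d. variables in $[0,1]$ with expectation $y$ satisfies

$$|\hat y-y|\le\max\{y,\tau\}/4\tag{7}$$

with probability $1-e^{-\Omega(\ell)}$. Every subroutine uses fresh episodes, and we argue conditionally on the past.

*Cover.* Apply (7) with $\tau=1/n$. If $nd_\nu(x)>1$, then $N(x)+1\ge2n\hat d_\nu(x)\ge nd_\nu(x)$. Otherwise $N(x)+1\ge nd_\nu(x)$ holds trivially. This proves part 1.

Moreover, if $n\hat d_\nu(x)\ge1/2$, then (7) gives $\hat d_\nu(x)\le2d_\nu(x)$. So every positive quota satisfies $N(x)\le4nd_\nu(x)$ for some recorded $\nu$.

*Collect.* The expected number of visits to $x$ is therefore at least $16\ell N(x)$. A Chernoff bound gives at least $8\ell N(x)$ visits.

For each call, imagine an infinite i.i.d. list of next states at every $x$, whose $i$-th entry is used at the $i$-th visit. Collect returns prefixes of predetermined lengths. We analyze later computations on these ideal lists, and add the event that a prefix is not revealed to the failure event. In particular, we never condition on the visit counts.

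*Replay.* On the ideal lists, the simulated trajectories of a target are i.i.d. killed trajectories. No transition is needed where $N(x)=0$. Where $N(x)\ge1$, the first $8\ell N(x)$ coins at $x$ contain at least $4\ell$ kills in expectation. With high probability they contain at least $2\ell$, so Replay stops before it needs more than the prefix. This proves part 2.

Without aborting, the expected number of killed trajectories is at most $\ell+1$ if $p_k\le q$, and exceeds $4\ell$ if $p_k>4q$. Chernoff bounds give part 3.

*Halving.* By Markov's inequality, each round deletes at least half of the remaining items. A deleted item has score at most $4\theta$, and its score never increases. ∎

### A.6 Proof of Lemma 4.7

We first record how the overlap is used. Suppose that $v\ge0$ is bounded above by an average of the functions $d_k^2$. Then $\sum_{\mathcal X_h}v/\mu_h^*\le C_h$, and Cauchy–Schwarz gives

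$$\Big(\sum_{\mathcal X_h}v\kappa\Big)^2\le C_h\sum_{\mathcal X_h}\mu_h^*v\kappa^2.$$

Now $\mu_h^*$ is a mixture of the $d_j$, and $\sum_h\sqrt{C_h}\le H\sqrt C$. Therefore

$$\sum_{\mathcal X}v\kappa\le H\Big(C\max_{j,h}\sum_{\mathcal X_h}d_jv\kappa^2\Big)^{1/2}.\tag{8}$$

Suppose inductively that all $p_j\le P$, where $P>p$. By Lemmas 4.5 and 4.6, it suffices to show that Cover$(\nu)$ leaves $\sum_k\nu_kp_k\le P/16$. By (4), this average is at most $\sum_{\mathcal X}d_\nu\kappa$.

If $n\ge16HSA/p$, the claim follows from $d_\nu\kappa\le1/n$.

Otherwise the targets are deterministic, so each $d_k$ has at most $HS$ nonzero entries. Put $\zeta=P/(32HS)$. The entries below $\zeta$ contribute at most $P/32$. For the others, let

$$f=\sum_k\nu_kd_k\mathbf 1\{d_k\ge\zeta\}.$$

Then $v=\zeta f$ is at most $\sum_k\nu_kd_k^2$. Since $f\kappa\le1/n$, inequality (4) gives $\sum_{\mathcal X_h}d_jv\kappa^2\le\zeta P/n$ for all $j$ and $h$. By (8) and condition (a),

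$$\sum_{\mathcal X}f\kappa\le H\sqrt{\frac{CP}{\zeta n}}=\sqrt{\frac{32H^3SC}n}\le\frac P{32}.$$

This proves the claim. There are $O(\ell)$ values of $P$, each taking $O(\ell)$ rounds. ∎

### A.7 Phase II and proof of Lemma 4.8

Let $\tau=2\eta^2/p$. We first arrange two properties.

- **(i)** $d_k\kappa\le\tau$ for all $k$.
- **(ii)** Given polynomially many functions $g:\mathcal X\to[0,1]$, one batch of fresh episodes estimates every $y=\sum_{\mathcal X_h}d_kg$ with error at most $y/4+\tau$.

If $p=\eta$, then (i) follows from (4) and Lemma 4.7. Replay$(\eta)$ does not abort, and by (7) it estimates $y'=\sum_{\mathcal X_h}u_kg$ within $(y'+\eta)/4$. Since $0\le y-y'\le p_k\le\eta$, this gives (ii).

If $p>\eta$, call Cover on the uniform mixture of all targets. Condition (b) gives $d_k\kappa\le K/n\le\tau$. For (ii), run each target $\lceil\ell/\tau\rceil$ times and apply (7). Such a batch has $O(\ell n)$ episodes.

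Apply (ii) to the indicators of single triples, obtaining estimates $\hat d_k$. Fix $e_k=\frac45\max\{\hat d_k-\tau,0\}$. Then $e_k\le d_k\le2e_k+3\tau$. Hence $u_k\le\max\{4e_k,6\tau\}$, which gives $u_k^2\le16e_k^2+6\tau u_k$. Define the computable quantity $\Psi_k=\sum_{\mathcal X}e_k^2\kappa$. By (4),

$$\sum_{\mathcal X}u_k^2\kappa\le16\Psi_k+6\tau p=16\Psi_k+12\eta^2.$$

It remains to make every $\Psi_k$ at most $\eta^2$.

We proceed in stages. At the start of a stage, let $G=\{k:\Psi_k>\eta^2\}$, and stop if $G$ is empty. Let $v$ be the average of $e_k^2$ over $G$. Let $\bar\Psi>\eta^2$ be the value of $\sum_{\mathcal X}v\kappa$ at this time. Call Cover on the uniform mixture over $G$. From then on,

$$v\kappa\le\frac1n\max_kd_k.\tag{9}$$

The stage will end with $\sum_{\mathcal X}v\kappa\le\bar\Psi/2$. Condition (c) leaves two cases.

*Case 1: $n\ge2H\sqrt{CSA}/\eta^2$.* On $\mathcal X_h$ we have $\max_kd_k\le\sqrt{C_h\mu_h^*}$. So $\sum_{\mathcal X}\max_kd_k\le H\sqrt{CSA}$, and (9) already gives the required bound.

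*Case 2: $n\ge128H^2C/\eta^2$.* The known function $g=nv\kappa^2/\tau$ is nonincreasing in $N$. It is at most $1$, by (9) and (i). Apply halving to the items $(j,h)\in[K]\times[H]$, with associated target $\pi^j$, score $\sum_{\mathcal X_h}d_jg$ and threshold $\theta=8\bar\Psi/\tau$.

Since $\tau\le2\eta$, we have $\theta\ge2\tau$. Accepting an item when its estimate from (ii) is at most $2\theta$ is therefore a valid test. After Cover$(\nu)$, the average remaining score is at most

$$\sum_{\mathcal X}d_\nu g\le\frac1\tau\sum_{\mathcal X}v\kappa\le\frac\theta8.$$

Lemma 4.6 yields $\sum_{\mathcal X_h}d_jv\kappa^2\le32\bar\Psi/n$ for all $j$ and $h$. By (8),

$$\sum_{\mathcal X}v\kappa\le H\sqrt{32C\bar\Psi/n}\le\tfrac12\eta\sqrt{\bar\Psi}\le\bar\Psi/2.$$

Each stage thus halves $\sum_{k\in G}\Psi_k$, and $G$ only shrinks. This sum starts at most $KH$ and exceeds $\eta^2$ while $G$ is nonempty. So there are $O(\ell)$ stages, each with $O(\ell)$ rounds. ∎

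### A.8 Proof of Lemma 4.9

Let $\rho\in[0,1]$ be the return divided by $H$. Write

$$V^k/H=U+U',\qquad U=\mathbb E_{\pi^k}[\rho\,\mathbf 1\{\text{no kill}\}],\qquad U'=\mathbb E_{\pi^k}[\rho\,\mathbf 1\{\text{some kill}\}].$$

Let $\hat U$ be the analogue of $U$ in one empirical model. A trajectory reads each list at most once, so $\mathbb E\hat U=U$.

To bound the variance, run two walkers with independent actions and independent choices among the $N(x)+1$ outcomes at each $x$. A walker's payoff is $\rho\,\mathbf 1\{\text{no kill}\}$. If the walkers read the same lists, the expected product of their payoffs is $\mathbb E\hat U^2$. If they read independent copies, it is $U^2$.

Distinct list entries are independent, and different steps use different lists. The two experiments can therefore be coupled to agree until both walkers select the same entry at the same $x$. The product of payoffs lies in $[0,1]$. A union bound in the independent experiment gives

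$$\operatorname{Var}\hat U\le\sum_{\mathcal X}u_k^2N\kappa^2\le\sum_{\mathcal X}u_k^2\kappa\le28\eta^2.$$

By Chebyshev's inequality, $|\hat U-U|\le11\eta$ with probability at least $3/4$. The median of $\ell$ repetitions satisfies this bound with high probability.

If $p=\eta$, then $0\le U'\le\eta$. Otherwise, the variable $\rho\,\mathbf 1\{\text{some kill}\}$ lies in $[0,1]$ and has variance at most $p$. Bernstein's inequality shows that its sample mean is within $\eta$ of $U'$ with high probability. ∎

### A.9 Proof of Theorem 4.10

Proposition 4.4 gives the first term. For the second, put

$$A_p=\min\{A,C/p\},\qquad F(p)=\min\{Kp/\eta^2,\ HSA_p/p\}.$$

Let $p$ maximize $F$ on $[40\eta,1]$. Then $F(p)\ge B(HSC)/1600$.

Suppose first that $K\le8HA_p$. Since $C\le SA$,

$$F(p)\le8\min\{K,HC\}/\eta^2\le8L(\min\{A,C\}),$$

and Proposition 4.4 suffices.

Now suppose that $K>8HA_p$. Let $W$ be the largest power of two with $2W+4\le S$, so that $W\ge S/8$. Take

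$$b=\min\{A,\lfloor C/(8p)\rfloor\},\qquad T=\lfloor H/(26\Lambda)\rfloor,\qquad m=\lfloor K/(2T)\rfloor.$$

Then $\max\{2,A_p/16\}\le b\le A_p$, $T(m+b)\le K$ and $12+4bp\le C$. Also $R+1\le13\Lambda$, so the slots fit in the first half of the episode.

It remains to check that $W\gamma^2\ge320$. If $p=40\eta$, then $\gamma=1/2$, and this follows from $S\ge c_0$. If $p>40\eta$, maximality forces $Kp/\eta^2\le HSA_p/p$, since otherwise a slightly smaller $p$ would increase $F$. Hence $S\eta^2/p^2\ge K/(HA_p)>8$, and $W\gamma^2>400$.

Proposition 4.3 now gives

$$n^*_{\rm det}\gtrsim\min\Big\{\frac{Kp}{\eta^2},\ \frac{HSA_p}{\Lambda p}\Big\}\ge\frac{F(p)}\Lambda.\qquad∎$$

### A.10 Proof of Theorem 4.11

Halt Algorithm 1 with an arbitrary output if it lacks data or exceeds the round bounds above. It then records $O(\ell^2)$ mixtures, so each Collect costs $O(\ell^3n)$ episodes. There are $O(\ell^2)$ calls to Collect and $O(\ell^2)$ other batches of $O(\ell n)$ episodes. The total is $O(\ell^5n)$. By Lemma 4.9 and the choice of $\ell$, all errors are at most $12\eta H$ with probability at least $1-\delta$.

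Let $Q=H^3SC$ for deterministic targets, and $Q=\infty$ otherwise. Put $\phi(p)=\min\{HSA/p,Q/p^2\}$.

If $L(A)=K/\eta^2$ or $\phi(1)\ge K/\eta^2$, separate Monte Carlo already meets the bound. Otherwise, take $p=\eta$ when $\phi(\eta)\le K/\eta$. In the remaining case, take the $p\in(\eta,1)$ with $\phi(p)=Kp/\eta^2$.

For either choice $\phi(p)=B(Q)$, and conditions (a)–(c) hold with $n=O(L(A)+B(Q))$. By (1), replacing $\eta$ with $\eta/12$ changes only constants. ∎

### A.11 Proofs of Corollaries 4.12 and 4.13

If $A\le C$, then $HSA/p\le HSC/p^2$ for all $p\le1$. So $B(HSC)=B(\infty)$, and the two theorems match. For general $A$, use

$$\frac{\min\{K,HC\}}{\eta^2}\le L(\min\{A,C\})\le L(A)\le\frac{H\min\{K,HC\}}{\eta^2}$$

together with $B(H^3SC)\le H^2B(HSC)$. This proves Corollary 4.12.

For Corollary 4.13, apply Proposition 4.3 with $T=p=1$, $b=2$, $m=K-2$, and $W$ the least power of two that is at least $K/\eta^2$. ∎
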